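# Nonnegative Deconvolution in Nearly Linear Time for Piecewise Monotone Spectra, and Its Hardness for General Spectra

Claude

*Autonomous unpublished manuscript*

**Nonnegative deconvolution fits $n$ samples of a periodic signal, in the least-squares sense, by a nonnegative mixture of delayed copies of a known band-limited source. We show that if the power spectrum of the source has a bounded number of monotone pieces, the problem can be solved to accuracy $\varepsilon$, over a continuum of delays, in $n\,\mathrm{polylog}(n/\varepsilon)$ operations of exact real arithmetic. No assumption is made on sparsity, separation, or noise. For any source whose largest and smallest powers have finite ratio $\kappa$, the same bound holds with an extra factor $\sqrt\kappa$. One consequence is a nearly linear algorithm for approximating the nearest positive semidefinite Toeplitz matrix. We also prove a converse by reduction. A nearly linear algorithm for all sources would approximately solve bounded linear feasibility problems with $m$ nonzero coefficients in about $m^{1+\gamma}$ operations, for every $\gamma>0$. A smaller exponent of $\kappa$ would improve on the conjugate gradient bound for a class of sparse linear systems.**

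## 1 Introduction

A reverberant recording and a blurred line spectrum have the same form: a known waveform is shifted by unknown amounts, and the copies are added with unknown nonnegative weights. Estimating the weights by least squares is called nonnegative deconvolution. Lin, Lee, and Saul (2004) used it to locate acoustic echoes, and it is the first application of the multiplicative updates of Sha, Lin, Saul, and Lee (2007).

To state the problem, let $n\ge3$ be odd and let $f$ range over the integers with $|f|<n/2$. The source is a real signal

$$s(t)=\frac1n\sum_f \hat s_f\,e^{2\pi i ft/n},$$

with power spectrum $p_f=|\hat s_f|^2$, scaled so that $\max_f p_f=1$. The allowed delays form a set $\Theta\subseteq[0,n]$ made of $N\ge1$ disjoint closed intervals, which may be single points. Given $\mathbf x\in\mathbb R^n$, we minimize

$$F(\mu)=\sum_{j=0}^{n-1}\Big(x_j-\int s(j-t)\,d\mu(t)\Big)^2 \tag{1.1}$$

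over nonnegative measures $\mu$ on $\Theta$. Write $\|\mu\|$ for the total mass. An *$\varepsilon$-solution* is a feasible, finitely supported $\mu$ such that

$$F(\mu)\le F(\mu')+\varepsilon\big(\|\mathbf x\|^2+\|\mu'\|^2\big)\quad\text{for every feasible }\mu'. \tag{1.2}$$

When $\Theta$ is a uniform grid, equation 1.1 is a nonnegative quadratic program with a Toeplitz matrix. Sha et al. observed that each of their updates then reduces to fast Fourier transforms (FFTs), but they left the number of updates unbounded. Positive definite Toeplitz systems without constraints can be solved outright in nearly linear time (Ammar & Gragg, 1988). Is the same true with nonnegativity constraints, however fine the grid?

The matrix is singular once the grid has more than $n$ points, and existing methods pay for this in one of three ways. First-order methods have costs polynomial in $1/\varepsilon$, unless an error-bound constant is introduced (for nonnegative data, see Diakonikolas, Li, Padmanabhan, & Song, 2022). Methods that move the delays converge linearly under nondegeneracy assumptions on the solution (Flinth, de Gournay, & Weiss, 2021; Chizat, 2022). Semidefinite formulations, familiar from super-resolution (Candès & Fernandez-Granda, 2014), need no such assumptions, but their Newton steps cost $O(n^3)$ (Alkire & Vandenberghe, 2002) and their quasi-Newton steps $O(n^2)$ (Hansen & Jensen, 2019). For continuous delays, we know of no earlier bound that is subquadratic in $n$ and polylogarithmic in $1/\varepsilon$, even for a flat spectrum.

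This article answers the question in terms of the spectrum. Suppose the frequencies $0,\dots,(n-1)/2$ are split into $B$ intervals, or *bands*, on each of which $p_f+\varepsilon$ varies by a factor of at most $\kappa$. Theorem 1 computes an $\varepsilon$-solution in

$$(n+N)\,B^3\sqrt\kappa\;\mathrm{polylog}\big((n+N)/\varepsilon\big) \tag{1.3}$$

operations. This is nearly linear whenever the spectrum has few monotone pieces, even if it has zeros. Theorem 2 shows that a nearly linear bound for all spectra would carry over to sparse linear programming. Throughout, we count exact operations on real numbers, including elementary functions.

The algorithm builds on three known ideas. The first is the linear convergence of Peaceman–Rachford splitting (Giselsson & Boyd, 2017). The second is the multipole expansion of the Dirichlet kernel (Greengard & Rokhlin, 1987; Dutt & Rokhlin, 1995). The third is robust path following (Cohen, Lee, & Song, 2019; Lee, Song, & Zhang, 2019) for programs of small treewidth (Dong, Lee, & Ye, 2021; Gu & Song, 2022; Gu, Song, & Zhang, 2025). Lemmas 2 and 3 give a deterministic version of that technique for chains. Our contribution is to reduce equation 1.1 to such chains. The converse is in the spirit of earlier completeness results for structured problems (De Loera & Onn, 2006; Kyng & Zhang, 2017; Ding, Kyng, & Zhang, 2022).

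Section 2 describes the algorithm, and section 3 proves the two theorems. Section 4 gives applications, and section 5 discusses limitations. The appendix states the standard facts that we use.

## 2 Algorithm

An outer iteration reduces equation 1.1 to projections onto a cone. Each projection is rewritten as a convex program on a chain of small blocks, which is solved by path following. We assume $0<\varepsilon\le1/2$.

**2.1 Reduction to Projections.** Define

$$(\mathbf S\mu)_j=\frac1n\sum_f\int e^{2\pi i f(j-t)/n}\,d\mu(t).$$

By Parseval's identity, $\|\mathbf S\mu\|\le\|\mu\|$. If $\mathbf C$ is the circulant matrix with eigenvalues $\hat s_f$, then $F(\mu)=\|\mathbf{CS}\mu-\mathbf x\|^2$. To obtain equation 1.2, it therefore suffices to minimize

$$F_\varepsilon(\mu)=F(\mu)+\varepsilon\|\mathbf S\mu\|^2$$

to within $\varepsilon\|\mathbf x\|^2$.

Let $\mathbf T$ be the circulant whose eigenvalues $T_f=T_{-f}>0$ are constant on each band, with $T_f^2$ the geometric mean of the largest and smallest values of $p_f+\varepsilon$ there. Then $\sqrt\varepsilon\le T_f\le2$. Put $\Psi=\mathbf{TS}$. In the variable $\mathbf h=\Psi\mu$,

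$$F_\varepsilon=\mathbf h^T\mathbf K\mathbf h-2\mathbf c^T\mathbf h+\|\mathbf x\|^2, \tag{2.1}$$

where $\mathbf K=\mathbf T^{-1}(\mathbf C^T\mathbf C+\varepsilon \mathbf I)\mathbf T^{-1}$ and $\mathbf c=\mathbf T^{-1}\mathbf C^T\mathbf x$. The eigenvalues of $\mathbf K$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

The entries of $\Psi\mu$ sum to $T_0\|\mu\|$, so

$$\|\mu\|\le\sqrt{n/\varepsilon}\;\|\Psi\mu\|. \tag{2.2}$$

Hence the feasible vectors $\Psi\mu$ form a closed convex cone. Let $\Pi$ be the Euclidean projection onto it. Starting from $\mathbf z=\mathbf 0$, we iterate

$$\mathbf z\leftarrow(\mathbf I+\mathbf K)^{-1}\big[(\mathbf I-\mathbf K)(2\Pi(\mathbf z)-\mathbf z)+2\mathbf c\big], \tag{2.3}$$

and return the measure found in the last projection. Everything except $\Pi$ is computed by FFTs.

**2.2 The Chain Program.** We have $(\Psi\mu)_j=\int\psi(j-t)\,d\mu(t)$, where $\psi(u)=\frac1n\sum_fT_fe^{2\pi ifu/n}$. Let $f_b$ be the top frequency of band $b$, and put $\omega_b=\pi(2f_b+1)/n\le\pi$. Summation by parts gives

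$$\psi(u)=\chi(u)\sum_{b=1}^B a_b\sin(\omega_bu),\qquad \chi(u)=\frac1{n\sin(\pi u/n)},\qquad |a_b|\le2. \tag{2.4}$$

Bisect $[0,n]$ repeatedly until the smallest intervals, the *leaves*, have length in $(1/2,1]$. Cut $\Theta$ into at most $N+2n$ closed *pieces*, each assigned to a leaf that contains it. We regard $\mu$ as a sum of measures on the pieces. An integral over a dyadic interval means the sum over its pieces.

Parameterize each piece affinely by $u\in[-1,1]$, using a constant map if the piece is a point. For an integer $d$ to be chosen, its *piece moments* are $m_l=\int u^l\,d\mu$ for $0\le l<2d$. For a dyadic interval $I$, let $u_I$ map $I$ affinely onto $[-1,1]$. Its *interval moments* are

$$\int_Iu_I^l\cos(\omega t)\,d\mu,\quad \int_Iu_I^l\sin(\omega t)\,d\mu,\qquad 0\le l<d,\quad\omega\in\{0,\omega_1,\dots,\omega_B\}. \tag{2.5}$$

Call $I$ *far* from sample $j$ if $\mathrm{dist}(I,j+n\mathbb Z)\ge|I|$. For each $j$, descend from $[0,n]$ and stop at far intervals or leaves. This partitions $[0,n]$. Each member $I$ has a parent that is not far, so $\mathrm{dist}(I,j+n\mathbb Z)<3|I|$. There are thus $O(1)$ members of each length.

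We now truncate three Taylor series after $d$ terms:

1. On a far interval $I$, expand $\chi(j-t)$ in $u_I$.
2. On a leaf that is not far, choose $j'\in j+n\mathbb Z$ with $|j'-t|\le2$ throughout the leaf, and expand $\psi(j'-t)$ in $j'-t$.
3. On each piece, expand $\cos\omega t$ and $\sin\omega t$ in $u$.

By equation 2.4, the first two truncations express $(\Psi\mu)_j$ through the moments of $O(\log n)$ intervals. The third expresses each interval moment as a sum of linear forms in piece moments. Together they define a linear map $\tilde\Psi$ on the vector $\mathbf m$ of all piece moments.

List the pieces and the samples leaf by leaf, from left to right. This gives $M\le N+3n$ *positions*. Ignore dyadic intervals that contain no position. Call $I$ *live* at the positions whose leaves are within $3|I|$ of $I$. If $I$ is within $3|I|$ of $0$ or $n$, call it live everywhere. The live positions of $I$ are consecutive, and they include every sample that uses $I$. Only $O(\log n)$ intervals are live at any position.

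The block of variables $\mathbf y_i$ at position $i$ contains:

- the piece moments, if the position is a piece;
- running sums for the moments of each interval that contains the position;
- a copy of the moments of each live interval.

Each block has size at most $\tau=O(Bd\log n)$.

Three kinds of linear equation link the blocks. A running sum equals its previous value, initially zero, plus the contribution of the current piece. At the last position of $I$, the copy equals the running sum. Copies at adjacent positions agree. Let $\mathbf e(\mathbf y)$ be the vector of residuals of these equations, and let $o_j(\mathbf y)$ be our formula for $(\Psi\mu)_j$, evaluated on the copies held at sample $j$.

To project $\mathbf z$, we minimize

$$q(\mathbf y)=\|\mathbf o(\mathbf y)-\mathbf z\|^2+W^2\|\mathbf e(\mathbf y)\|^2. \tag{2.6}$$

The Hessian $\mathbf Q$ of $q$ is block tridiagonal. Each block is confined to the set $Y_i$ defined by

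$$\mathbf G_0\pm\mathbf G_1\succeq0,\qquad m_0\le R,\qquad\|\mathbf a\|\le R'. \tag{2.7}$$

Here $\mathbf G_0=(m_{k+l})$ and $\mathbf G_1=(m_{k+l+1})$ for $0\le k,l<d$, and $\mathbf a$ lists the running sums and copies. At a sample, only the last constraint is present. Lemma 1 chooses $d$, $W$, $R$, and $R'$.

**2.3 Path Following.** The set $Y_i$ is compact and has the self-concordant barrier

$$\phi_i=-\log\det(\mathbf G_0+\mathbf G_1)-\log\det(\mathbf G_0-\mathbf G_1)-\log(R-m_0)-\log(R'^2-\|\mathbf a\|^2),$$

with parameter $\nu=2d+3$. Write $\|\cdot\|_{\mathbf y_i}$ for the norm defined by $\nabla^2\phi_i(\mathbf y_i)$, and mark its dual with a star. For a path parameter $\sigma>0$, put

$$\mathbf g_i=\sigma\nabla_iq(\mathbf y)+\nabla\phi_i(\mathbf y_i),\quad \gamma_i=\|\mathbf g_i\|^*_{\mathbf y_i},\quad w_i=e^{\lambda\gamma_i},\quad\Phi=\sum_iw_i. \tag{2.8}$$

For a sufficiently small absolute constant $\theta$, we take

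$$\lambda=\theta^{-1}\log(16M),\qquad\zeta=\theta/\lambda\le\theta^2,\qquad\Phi_0=Me^{\lambda\theta}.$$

Note that $\Phi\le16\Phi_0$ implies $\gamma_i\le2\theta$ for every $i$.

The iterate $\mathbf y$ is held implicitly. Each block stores approximations $\bar{\mathbf y}_i$ and $\bar{\mathbf s}_i$ with

$$\|\mathbf y_i-\bar{\mathbf y}_i\|_{\bar{\mathbf y}_i}\le\zeta,\qquad\|\sigma\nabla_iq(\mathbf y)-\bar{\mathbf s}_i\|^*_{\bar{\mathbf y}_i}\le\zeta. \tag{2.9}$$

These define $\bar{\mathbf g}_i=\bar{\mathbf s}_i+\nabla\phi_i(\bar{\mathbf y}_i)$, $\bar\gamma_i=\|\bar{\mathbf g}_i\|^*_{\bar{\mathbf y}_i}$, and $\bar w_i=e^{\lambda\bar\gamma_i}$. Let $\bar{\mathbf H}$ be block diagonal with blocks $\nabla^2\phi_i(\bar{\mathbf y}_i)$. A *centering step* adds to $\mathbf y$ the solution $\Delta$ of

$$(\sigma\mathbf Q+\bar{\mathbf H})\Delta=\alpha\bar{\mathbf r},\qquad\bar{\mathbf r}_i=-\bar w_i\bar{\mathbf g}_i,\qquad\alpha=\frac1{\lambda\|\bar{\mathbf w}\|}. \tag{2.10}$$

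A *phase* takes centering steps until $\sum_i\bar w_i\le4\Phi_0$. It then multiplies $\sigma$ by $1+1/(4\lambda\sqrt\nu)$.

## 3 Complexity Analysis

**3.1 Running Time.** We show in turn that the chain program computes the projection, that a phase has $O(\sqrt M)$ steps, and that an average step touches only $O(\sqrt M\log M)$ blocks.

**Lemma 1.** *Let $\|\mathbf z\|=1$, $0<\eta\le1$, and $\Lambda=(n+N)/(\varepsilon\eta)$. One can choose $d=O(\log\Lambda)$ and $W,R,R'\le\Lambda^{O(1)}$ so that $q\le\Lambda^{O(1)}$ on $\prod_iY_i$ and the following holds. From any interior point with $q(\mathbf y)\le\min q+\eta^2$, one can compute in $M\,\mathrm{polylog}\,\Lambda$ operations a feasible $\mu$ with at most $dM$ atoms and*

$$\|\Psi\mu-\Pi(\mathbf z)\|^2\le63\eta.$$

**Proof.** For complex $u$ we have $|\sin\pi u|\ge2\,\mathrm{dist}(u,\mathbb Z)$. If $I$ is far from $j$, the complex disk $|u_I|\le2$ stays at distance at least $|I|/2>1/4$ from $j+n\mathbb Z$. Thus $|\chi(j-t)|\le2$ on that disk. Also, $|\psi(u)|\le2e^{4\pi}$ for $|u|\le4$. In the coordinate of a piece, $\cos\omega t$ and $\sin\omega t$ are bounded by $e^\pi$ for $|u|\le2$.

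By Cauchy's estimates, each of the three truncations has error $O(2^{-d})$. Each truncated polynomial, written in $u_I$ or $u$, has coefficients of total magnitude $O(1)$. Therefore

$$\|\tilde\Psi\mathbf m-\Psi\mu\|=O\big(\sqrt n\,B\,2^{-d}\|\mu\|\big) \tag{3.1}$$

whenever $\mu$ has piece moments $\mathbf m$. Set $R=\sqrt{n/\varepsilon}$, and choose $d$ so that this error is at most $\eta$ for $\|\mu\|\le MR$.

Now let $\mathbf y$ be arbitrary. Each copy differs from the value prescribed by the piece moments by at most $\|\mathbf e(\mathbf y)\|_1$. The coefficients of $o_j$ have total magnitude $O(B\log n)$. Hence

$$\|\mathbf o(\mathbf y)-\tilde\Psi\mathbf m\|\le\Gamma\|\mathbf e(\mathbf y)\|$$

for an explicit $\Gamma\le\Lambda^{O(1)}$. Set $W=\Gamma/\eta$.

Let $D=\|\mathbf z-\Pi(\mathbf z)\|\le1$. By equation 2.2, a measure representing $\Pi(\mathbf z)$ has mass at most $R$. Its running sums and copies are $O(R)$, so it gives a feasible point with $\mathbf e=\mathbf 0$ for a suitable $R'=O(R\sqrt\tau)$. Thus $\min q\le(D+\eta)^2$. All coefficients and variables are bounded by $\Lambda^{O(1)}$, which gives the bound on $q$.

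The point in the lemma satisfies $\sqrt{q(\mathbf y)}\le D+2\eta\le3$. It follows that $\Gamma\|\mathbf e\|\le3\eta$ and $\|\tilde\Psi\mathbf m-\mathbf z\|\le D+5\eta$. Fact A4 gives $d$ atoms on each piece that match its moments to any accuracy $\Lambda^{-O(1)}$. With equation 3.1, this yields $\|\Psi\mu-\mathbf z\|\le D+7\eta$. Finally, the projection inequality gives

$$\|\Psi\mu-\Pi(\mathbf z)\|^2\le(D+7\eta)^2-D^2\le63\eta.\qquad\square$$

**Lemma 2.** *Suppose that equation 2.9 holds and $\Phi\le16\Phi_0$. Then $2^{-1/2}\le\bar w_i/w_i\le2^{1/2}$. A centering step stays in the interior and satisfies*

$$\sum_i\Big(\|\Delta_i\|_{\bar{\mathbf y}_i}^2+\big(\|\sigma(\mathbf Q\Delta)_i\|^*_{\bar{\mathbf y}_i}\big)^2\Big)\le9\zeta^2. \tag{3.2}$$

*If also $\Phi\ge2\Phi_0$, the step multiplies $\Phi$ by at most $1-\theta/(4\sqrt M)$.*

**Proof.** The implied constants in this proof do not depend on $\theta$. By equation 2.9 and fact A1, both $\|\mathbf g_i-\bar{\mathbf g}_i\|^*_{\mathbf y_i}$ and $|\gamma_i-\bar\gamma_i|$ are $O(\zeta)$. Since $\lambda\zeta=\theta$, the first claim follows, and $\bar\gamma_i\le3\theta$.

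Put $\beta_i=\alpha\bar w_i$, so that $\|\beta\|=1/\lambda$. Take the squared $\bar{\mathbf H}^{-1}$-norm of both sides of equation 2.10. The right side gives at most $(3\theta/\lambda)^2$. The left side gives the sum in equation 3.2 plus $2\sigma\Delta^T\mathbf Q\Delta\ge0$. This proves equation 3.2, and fact A1 shows that the new point is interior.

Let $\delta_i=\|\Delta_i\|_{\bar{\mathbf y}_i}$. After the step, $\mathbf g_i$ becomes

$$(1-\beta_i)\mathbf g_i+\beta_i(\mathbf g_i-\bar{\mathbf g}_i)+\big[\nabla\phi_i(\mathbf y_i+\Delta_i)-\nabla\phi_i(\mathbf y_i)-\bar{\mathbf H}_i\Delta_i\big].$$

By fact A1, the bracket has dual norm $O(\zeta\delta_i)$, and the norm itself changes by a factor $1+O(\delta_i)$. The new value of $\gamma_i$ is therefore at most $\gamma_i+\xi_i$, where

$$\xi_i=-\beta_i\gamma_i+O(\zeta\beta_i+\theta\delta_i).$$

The error terms form a vector of norm $O(\theta^2/\lambda)$, and $\|\xi\|=O(\theta/\lambda)$. Using $e^u\le1+u+u^2$ for $|u|\le1$, and $\lambda\beta_i\ge w_i/(2\|\mathbf w\|)$, we obtain

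$$\Phi_{\rm new}-\Phi\le-\frac{\sum_iw_i^2\gamma_i}{2\|\mathbf w\|}+O(\theta^2)\|\mathbf w\|. \tag{3.3}$$

If $\Phi\ge2\Phi_0$, then $\|\mathbf w\|^2\ge\Phi^2/M\ge4Me^{2\lambda\theta}$. The blocks with $\gamma_i<\theta$ contribute at most a quarter of $\|\mathbf w\|^2$. Hence $\sum_iw_i^2\gamma_i\ge\frac34\theta\|\mathbf w\|^2$. For small $\theta$, the right side of equation 3.3 is at most $-\theta\|\mathbf w\|/4\le-\theta\Phi/(4\sqrt M)$. $\square$

**Lemma 3.** *A phase that starts with $\Phi\le16\Phi_0$ ends with the same bound. It can be carried out, maintaining equation 2.9, in $O(M\log M)\,(\tau^3+d^{O(1)})$ operations.*

**Proof.** Assume for the moment that equation 2.9 is maintained. By lemma 2, steps are taken only when $\Phi\ge2\Phi_0$. There are thus $O(\sqrt M)$ of them, and they stop with $\Phi\le8\Phi_0$. By fact A2, the increase of $\sigma$ raises each $\gamma_i$ by at most

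$$\frac{2\theta+\sqrt\nu}{4\lambda\sqrt\nu}\le\frac1{2\lambda}.$$

This at most doubles $\Phi$, which proves the first claim.

*The tree.* A node is a nonempty range $(a,b)=\{a+1,\dots,b-1\}$. Its midpoint is $c=\lfloor(a+b)/2\rfloor$, and its children are the nonempty ranges among $(a,c)$ and $(c,b)$. The root is $(0,M+1)$, with $\Delta_0=\Delta_{M+1}=\mathbf 0$. The tree has $L=O(\log M)$ levels.

Since $\mathbf Q$ is block tridiagonal, the rows of equation 2.10 in a range determine all the pairs $(\Delta_i,\sigma(\mathbf Q\Delta)_i)$ there as linear functions of

$$\mathbf p=(\Delta_a,\Delta_b,\alpha).$$

These functions depend on stored values only inside the range. Let $|\mathbf p|^2$ be the sum in equation 3.2, restricted to the range.

Each node keeps the matrix of this quadratic form, the linear functions at positions $a+1$, $c$, and $b-1$, and the sums of $\bar w_i$ and $\bar w_i^2$. All of these follow from the children's data in $O(\tau^3)$ operations. Indeed, substitute the children's formulas for $\Delta_{c\pm1}$ into row $c$ and solve for $\Delta_c$. The coefficient matrix is a Schur complement of a positive definite matrix, so it is invertible.

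*The updates.* Each node also holds a pending vector $\mathbf p$, initially zero. We maintain the following invariant: the true pair $(\mathbf y_i,\sigma\nabla_iq)$ equals the stored pair plus the contributions of the pending vectors at all nodes containing $i$.

A centering step places $(\mathbf 0,\mathbf 0,\alpha)$ at the root and *visits* it. A visit does four things:

1. It applies $\mathbf p$ to the stored pair at $c$.
2. It adds $(\Delta_a,\Delta_c,\alpha)$ and $(\Delta_c,\Delta_b,\alpha)$ to the children's pending vectors, and clears its own.
3. It visits each child with $|\mathbf p|>\zeta/L$.
4. It recomputes $\bar{\mathbf H}_c$, $\bar{\mathbf r}_c$, and the data of the node.

The linear functions of a node change only when its pending vector and those of its ancestors are zero, so the invariant is preserved. After the step, every node has $|\mathbf p|\le\zeta/L$. Summing over the at most $L$ nodes that contain a position gives equation 2.9.

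*The cost.* When a node other than the root is visited, its pending vector represents exactly the steps taken since its previous visit, or since the phase began. Its stored values have not changed during those steps. By the triangle inequality, their lengths, restricted to its range, add up to more than $\zeta/L$.

At depth $l$ there are at most $2^l$ nodes, with disjoint ranges. By equation 3.2 and the Cauchy–Schwarz inequality, one step contributes a total length of at most $3\zeta\,2^{l/2}$ to them. Summing over depths and over the $O(\sqrt M)$ steps gives $O(ML)$ visits. Building the tree and recovering $\mathbf y$ at the end cost another $O(M)$ node operations. Each barrier evaluation costs $O(\tau^3)+d^{O(1)}$. $\square$

The three lemmas give the main result.

**Theorem 1.** *Let $0<\varepsilon\le1/2$. Suppose the frequencies $0,\dots,(n-1)/2$ are split into $B$ intervals on each of which $p_f+\varepsilon$ varies by a factor of at most $\kappa$. For every $\mathbf x$ and $\Theta$, a deterministic algorithm computes an $\varepsilon$-solution in*

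$$(n+N)\,B^3\sqrt\kappa\;\mathrm{polylog}\big((n+N)/\varepsilon\big)$$

*exact real operations. If the sequence $p_0,\dots,p_{(n-1)/2}$ consists of $J$ monotone runs, then $(n+N)J^3\,\mathrm{polylog}((n+N)/\varepsilon)$ operations suffice.*

**Proof.** Consider one projection, scaled so that $\|\mathbf z\|=1$. The Taylor coefficients of $\psi$ at zero are computed once, and those of $\chi$ by inverting power series. The chain program can thus be formed in $MB^3\,\mathrm{polylog}\,\Lambda$ operations.

Start each block at $\mathbf a=\mathbf 0$ and at the moments of the uniform measure of mass $R/2$. The determinants of $(\mathbf G_0\pm\mathbf G_1)/R$ are at most $2^d$ on $Y_i$. At the starting point they are at least $2^{-O(d^2)}$, being products of squared norms of monic Jacobi polynomials. By fact A3, $O(d^2)$ Newton steps give $\|\nabla\phi_i\|^*_{\mathbf y_i}\le\theta/2$.

Let $q_{\max}\le\Lambda^{O(1)}$ bound $q$ on the feasible set. The unit ball of the local norm lies in $Y_i$, so convexity gives $\|\nabla_iq\|^*_{\mathbf y_i}\le q_{\max}$. With $\sigma=\theta/(2q_{\max})$, we therefore have $\Phi\le\Phi_0$.

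Run phases until $\sigma\ge3M\nu/\eta^2$. This takes $O(\lambda\sqrt\nu\log\Lambda)$ phases. Convexity and fact A2, applied to each block, then give

$$q(\mathbf y)-q(\mathbf y')\le\sum_i\nabla_iq(\mathbf y)^T(\mathbf y_i-\mathbf y_i')\le\eta^2$$

for every feasible $\mathbf y'$. Take $\eta=\delta^2/63$. By lemmas 1 and 3, we can compute $\Pi(\mathbf z)$ with error at most $\delta\|\mathbf z\|$ in

$$(n+N)B^3\,\mathrm{polylog}\big((n+N)/(\varepsilon\delta)\big)$$

operations. The result is given as a measure $\mu$. Evaluating $\tilde\Psi$ on its moments converts it to a vector with error at most $2\delta\|\mathbf z\|$.

For the outer iteration, we may assume $\|\mathbf x\|=1$ and $\kappa\le2/\varepsilon$. Let $\mathbf h^*$ minimize equation 2.1 over the cone, and put $\mathbf z^*=\mathbf h^*-(\mathbf K\mathbf h^*-\mathbf c)$. Optimality gives $\Pi(\mathbf z^*)=\mathbf h^*$, and substitution shows that $\mathbf z^*$ is a fixed point of equation 2.3.

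The map $2\Pi-\mathbf I$ is nonexpansive, and

$$\|(\mathbf I+\mathbf K)^{-1}(\mathbf I-\mathbf K)\|\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le1-\kappa^{-1/2}.$$

With approximate projections, the errors $E_k=\|\mathbf z^k-\mathbf z^*\|$ therefore obey

$$E_{k+1}\le(1-\kappa^{-1/2})E_k+4\delta\,(E_k+\|\mathbf z^*\|).$$

Comparison with $\mu=0$ gives $\|\mathbf h^*\|\le2/\sqrt\varepsilon$. The norms of $\mathbf c$, $\mathbf K$, and $\mathbf z^*$ are also at most $\varepsilon^{-O(1)}$. If $\delta$ is a sufficiently high fixed power of $\varepsilon$, then $O(\sqrt\kappa\log(1/\varepsilon))$ iterations minimize $F_\varepsilon$ to within $\varepsilon$. This proves the first bound.

For the second, cut each monotone run wherever $p_f+\varepsilon$ crosses a power of two. This gives $\kappa=2$ and $B=O(J\log(1/\varepsilon))$. $\square$

**3.2 Hardness for General Spectra.** We next show that a spectrum with many deep oscillations can encode an arbitrary sparse system. Auxiliary symbols from section 3.1 are reused with new meanings.

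*3.2.1 Outline of the Proof.* When $n$ is a product of distinct primes, the integer delays form a multidimensional grid. We choose a source that nearly annihilates certain signals that are constant along lines of this grid. Those lines serve as wires, and the data $\mathbf x$ determine which wires are joined. A switching network then carries each variable to the equations in which it occurs.

*3.2.2 The Source.* Fix $k\ge1$ and let $m=r^k$ with $r\ge2$. Identify $m$ indices with the *words* of $k$ digits in base $r$. We use $2k$ *stages*, whose designated digits are

$$1,2,\dots,k,\dots,2,1,1.$$

By fact A5, every permutation of the words is a product of $2k$ permutations, each changing only the designated digit of its stage. The last can be taken to be the identity.

Words are written in $k+1$ *slots*. At stage 0, the digits occupy the first $k$ slots and the last slot is idle. At each later stage, the designated digit moves into the idle slot, and its old slot becomes idle.

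There are $P=6k+1$ *channels*. Channel 0 belongs to stage 0. For $j=1,2,3$ and $1\le l\le2k$, channel $(j,l)$ belongs to stage $l$. We also write $(j,0)$ for channel 0.

Assign the first $P$ odd primes to the channels. Assign to the slots the $k+1$ smallest primes that exceed both these primes and $r$. Let $n$ be the product of all of them. By Bertrand's postulate,

$$n=O_k(r^{k+1})=O_k(m^{1+1/k}).$$

The Chinese remainder theorem identifies an integer delay with a *cell* $(\mathbf b,\mathbf a)$. Here $\mathbf b$ has one residue per channel, and the *site* $\mathbf a$ has one residue per slot. A site carries a word at stage $l$ if its non-idle slots spell that word.

Let $V\subset\mathbb R^n$ consist of the signals

$$w(\mathbf b,\mathbf a)=\sum_{\text{channels }e}w_e(b_e,\mathbf a),$$

where $w_e$ does not depend on the slot that is idle at the stage of $e$. Put $y_e(\mathbf a)=w_e(1,\mathbf a)-w_e(0,\mathbf a)$. This also ignores the idle slot, so it assigns a value to each word. For every set $\mathcal J$ of channels,

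$$w(\mathbf 1_{\mathcal J},\mathbf a)-w(\mathbf 0,\mathbf a)=\sum_{e\in\mathcal J}y_e(\mathbf a). \tag{3.4}$$

The space $V$ is spanned by Fourier modes. A mode belongs to it precisely when, for some $e$, the mode is constant in the idle slot of $e$ and in all channel residues except $b_e$. For $0<\rho\le1/r$, set $\hat s_f=\sqrt\rho$ on these modes and $\hat s_f=1$ on the rest. The source is real, its power ratio is $1/\rho$, and it depends only on $k$, $m$, and $\rho$.

*3.2.3 The Encoding.* Call a matrix *simple* if its entries lie in $\{0,\pm1\}$ and each row and column has at most three nonzero entries. On the integer grid, we identify a measure with its vector of amplitudes.

**Lemma 4.** *Let $\mathbf A$ be a simple $m\times m$ matrix and let $\boldsymbol\ell\in\{0,-1\}^m$. Suppose that $\mathbf A\mathbf u=\mathbf c$ has a solution $\mathbf u^*\ge\boldsymbol\ell$ with $\|\mathbf u^*\|\le1$. In $O_k(n\log n)$ operations one can form data $\mathbf x$, with $\|\mathbf x\|^2=O_k(n/\rho)$, that have the following property. There is a vector $\mathbf v^*\ge\mathbf 0$ of mass $O_k(n)$ such that from any $\mathbf v\ge\mathbf 0$ with $F(\mathbf v)\le F(\mathbf v^*)+\rho$ one can read off $\mathbf u\ge\boldsymbol\ell$ with*

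$$\|\mathbf A\mathbf u-\mathbf c\|=O_k(\sqrt{\rho r}).$$

**Proof.** Edge coloring splits the nonzero entries of $\mathbf A$ into three matchings. Hence there are permutations $\pi_j$ and coefficients $\epsilon_{ji}\in\{0,\pm1\}$ with

$$(\mathbf A\mathbf u)_i=\sum_{j=1}^3\epsilon_{ji}\,u_{\pi_j^{-1}(i)}.$$

Factor $\pi_j$ into stage permutations $\pi_{j,1},\dots,\pi_{j,2k}$, the last being the identity. Define a vector $\mathbf w^0$ by assigning values to cells as follows.

- *Ground cells* $(\mathbf 0,\mathbf a)$ have value $0$.
- For each $j$, $l$, and word $i$, one site carries $i$ at stage $l-1$ and $\pi_{j,l}(i)$ at stage $l$. Its cell with $\mathcal J=\{(j,l-1),(j,l)\}$ is a *tie cell*, with value $0$.
- For each nonzero row $i$, take the site carrying $i$ at stages $2k-1$ and $2k$. Let $\mathcal J$ contain $(j,2k)$ when $\epsilon_{ji}=1$ and $(j,2k-1)$ when $\epsilon_{ji}=-1$. This *equation cell* has value $c_i$.
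- For each word $i$, take the site carrying $i$ at stage 0, with idle slot $0$. Its cell with $\mathcal J=\{0\}$ is a *readout cell*, with value $\ell_i$.
- All remaining cells have value $-P$.

These cells are distinct. Call the first three kinds *pinned*, and let $\mathbf d$ be their indicator vector. Set

$$\mathbf x=-\mathbf C\mathbf w^0-\tfrac12\mathbf C^{-1}\mathbf d.$$

Since $|c_i|\le3$, the bound on $\mathbf x$ holds. With $\mathbf w=\mathbf v+\mathbf w^0$, the objective $F(\mathbf v)$ differs by a constant from

$$E(\mathbf v)=\|\mathbf C\mathbf w\|^2+\mathbf d^T\mathbf v. \tag{3.5}$$

To construct $\mathbf v^*$, give channel $(j,l)$ the value $(-1)^lu_i^*$ at the word $\pi_{j,l}\circ\dots\circ\pi_{j,1}(i)$. Use these values for $w_e(1,\cdot)$, and set all other values of $w_e$ to zero. The resulting $\mathbf w^*\in V$ equals $\mathbf w^0$ on pinned cells and is at least $\mathbf w^0$ elsewhere. Each $u_i^*$ contributes to $O_k(r)$ cells, and each cell receives at most $P$ contributions. Thus $\|\mathbf w^*\|^2=O_k(r)$. The vector $\mathbf v^*=\mathbf w^*-\mathbf w^0$ has mass $O_k(n)$ and satisfies $E(\mathbf v^*)=O_k(\rho r)$.

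Now let $\mathbf v$ be as in the lemma, and let $u_i$ be the value of $\mathbf w$ at readout cell $i$. Then $\mathbf u\ge\boldsymbol\ell$. Both terms in equation 3.5 are nonnegative, so both are $O_k(\rho r)$. If $\mathbf w'$ is the projection of $\mathbf w$ onto $V$, then $\|\mathbf w-\mathbf w'\|=O_k(\sqrt{\rho r})$. Since $\rho r\le1$, the same bound holds for $\mathbf w'-\mathbf w^0$ on the pinned cells.

Apply equation 3.4 to $\mathbf w'$. Each ground cell is used $O_k(1)$ times, so each of the following families of relations holds with error $O_k(\sqrt{\rho r})$ in Euclidean norm:

$$y_0(i)=u_i,\qquad y_{(j,l)}(\pi_{j,l}(i))=-y_{(j,l-1)}(i),\qquad\sum_{e\in\mathcal J_i}y_e(i)=c_i.$$

Here $\mathcal J_i$ is the channel set of equation cell $i$. Following the second relation through the $2k$ stages turns the left side of the third into $(\mathbf A\mathbf u)_i$, with the same order of error. Zero rows have $c_i=0$ and contribute nothing. $\square$

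*3.2.4 Consequences.* The lemma transfers any running time for deconvolution to sparse systems.

**Theorem 2.** *Let $\alpha\ge1$ and $\beta\ge0$. Suppose that, for every source with finite $\kappa=\max p_f/\min p_f$, an $\varepsilon$-solution can be computed in $n^\alpha\kappa^\beta\,\mathrm{polylog}(n\kappa/\varepsilon)$ operations. It is enough to suppose this either for $\Theta=\{0,\dots,n-1\}$ or for $\Theta=[0,n]$. Then the following hold for every fixed $\gamma>0$.*

1. *Let $\beta=0$. Suppose that $\mathbf A$ has $m$ nonzero entries, all integers of magnitude at most a given $U$, and that $\mathbf A\mathbf u=\mathbf c$ has a nonnegative solution of norm at most $U$. Then a vector $\mathbf u\ge\mathbf 0$ with $\|\mathbf A\mathbf u-\mathbf c\|\le\varepsilon$ can be found in $m^{\alpha+\gamma}\,\mathrm{polylog}(U/\varepsilon)$ operations.*
2. *Given a simple $m\times m$ matrix $\mathbf A$ and a bound $L\ge\max(1,\|\mathbf A^{-1}\|)$, the system $\mathbf A\mathbf u=\mathbf c$ can be solved to relative error $\varepsilon$ in $m^{\alpha+\gamma}L^{2\beta}\,\mathrm{polylog}(L/\varepsilon)$ operations.*

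**Proof.** On the integer grid, one call with accuracy polynomial in $\rho/n$ supplies the vector $\mathbf v$ required by lemma 4.

A solver for continuous delays can do the same. Use $2n+1$ samples and rescale time so that the period is $n$. The frequencies $|f|\le n$ are then available. Share each $p_f$ equally among the two or three frequencies congruent to $f$ modulo $n$. This changes $\kappa$ by a factor of at most $3/2$. Since all powers are positive, the data can produce any linear term $\int g\,d\mu$ in which $g$ is a real trigonometric polynomial of degree at most $n$.

Choose $g$ to interpolate the linear term of the grid problem. Up to normalization and an additive constant, the resulting objective $F'$ agrees with $F$ on grid measures. Add the penalty $W\int(1-\cos2\pi t)\,d\mu$. The zero frequency makes $F'$ grow quadratically with the mass. Thus any measure whose penalized value is at most $F'(\mathbf v^*)+\rho/2$ satisfies

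$$\|\mu\|\le(n/\rho)^{O(1)},\qquad\int\mathrm{dist}(t,\mathbb Z)^2\,d\mu\le(n/\rho)^{O(1)}/W.$$

By the Cauchy–Schwarz inequality, rounding its atoms to integers changes $F'$ by at most $(n/\rho)^{O(1)}/\sqrt W$. This is below $\rho/2$ for a polynomially large $W$, and the accuracy required of the solver remains polynomial in $\rho/n$.

For part 1, use the standard reduction to unit coefficients (as in Itai, 1978). Build the coefficients in binary by copying and adding variables, break long equations into partial sums, and replace each frequently used variable by a chain of copies. This gives a simple matrix of size $O(m\log(2U))$. Solution norms and residuals change by factors polynomial in $mU$.

Rescale so that a solution has norm at most one, and pad with zeros to size $r^k$. Give the original variables lower bound $0$ and the new variables lower bound $-1$. Apply lemma 4 with $\rho$ polynomially small in $\varepsilon/(mU)$, and take $k$ large in terms of $\alpha$ and $\gamma$.

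For part 2, pad with zeros, take $\boldsymbol\ell=-\mathbf 1$, and set $1/\rho=C_krL^2$ for a large constant $C_k$. Whenever the solution has norm at most one, lemma 4 finds it to within $1/2$. Rescaling and repeating on the residual halves the error bound each time. After $O(\log(L/\varepsilon))$ calls, the relative error is at most $\varepsilon$. Each call has $n=O_k(m^{1+1/k})$ and $\kappa=O_k(m^{1/k}L^2)$, so the claim follows for large $k$. $\square$

Theorem 1 with $B=1$ attains $(\alpha,\beta)=(1,1/2)$. Through part 2, this pair corresponds to the cost of about $mL$ for conjugate gradients on the normal equations. For $L=m^c$ with $0<c\le1$, attaining $\alpha=1$ with any $\beta<1/2$ would give a polynomially smaller operation count than both that bound and the nearly quadratic bound of Kelner (2026).

## 4 Applications

**4.1 Time Delay Estimation.** The objective in section 4.1 of Sha et al. (2007) is equation 1.1 on a grid. Theorem 1 minimizes it in nearly linear time for flat, Gaussian, triangular, and raised-cosine spectra, and for any fixed number of disjoint passbands with these shapes. Taking $\Theta$ to be one interval removes the grid, so finer resolution of the delays requires no additional input variables.

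The accuracy can also be expressed in terms of the fitted signal. If $p_0>0$, an optimal measure $\mu^*$ exists. Its fit has norm at most $\|\mathbf x\|$, so $\|\mu^*\|^2\le n\|\mathbf x\|^2/p_0$. The projection inequality then shows that every $\varepsilon$-solution satisfies

$$\|\mathbf{CS}\mu-\mathbf{CS}\mu^*\|^2\le\varepsilon\,(1+n/p_0)\,\|\mathbf x\|^2. \tag{4.1}$$

Irregular sources also benefit. If the source samples are independent standard Gaussians, the powers at positive frequencies are independent exponential variables, up to scale, and $p_0$ is a scaled squared Gaussian. With probability at least $0.99$, we then have $\kappa=O(n\log n)$. In that event, continuous delays cost $n^{3/2}\,\mathrm{polylog}(n/\varepsilon)$ operations for every received signal.

**4.2 Toeplitz Covariance Matrices.** An empirical autocovariance sequence need not be positive semidefinite. A natural repair is to replace its Toeplitz matrix by the closest one that is.

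**Corollary 1.** *Let $\mathbf X$ be an $m\times m$ Hermitian Toeplitz matrix, $m\ge2$, given by its diagonals. Let $\mathbf X^*$ be the nearest positive semidefinite Toeplitz matrix in Frobenius norm. In $m\,\mathrm{polylog}(m/\varepsilon)$ exact real operations, one can compute a positive semidefinite Toeplitz matrix within $\varepsilon\|\mathbf X\|_F$ of $\mathbf X^*$, represented as a sum of rank-one Toeplitz matrices.*

**Proof.** Put $n=2m-1$ and $\Theta=[0,n]$. By the Carathéodory–Toeplitz theorem, the positive semidefinite Toeplitz matrices are those with diagonals $\hat\mu_f=\int e^{-2\pi ift/n}\,d\mu$ for some $\mu\ge0$. If $\mathbf X$ has diagonals $X_f$, the squared distance is

$$\sum_f(m-|f|)\,|X_f-\hat\mu_f|^2.$$

This equals $mnF(\mu)$ for $\hat s_f=\sqrt{1-|f|/m}$ and $\hat x_f=\hat s_fX_f$. The spectrum is monotone and $p_0=1$. Apply theorem 1 with accuracy $\varepsilon^2/(n+1)$, and then equation 4.1. $\square$

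## 5 Summary and Discussion

The shape of the source spectrum governs how far the Toeplitz structure of nonnegative deconvolution can be exploited. With a bounded number of monotone pieces, the constrained problem costs only logarithmic factors more than an FFT, even for continuous delays. With unrestricted spectra, it contains sparse linear feasibility at almost the same size.

The results have limits. The algorithm treats periodic signals in one dimension and is analyzed in exact arithmetic. Its logarithmic factors are large, and we make no claim about its practical speed. Theorem 2 is a reduction and gives no unconditional lower bound. Neither theorem bounds the convergence rate of the multiplicative updates themselves.

It would be useful to reduce the factor $B^3$, and to decide whether noise-like sources admit a nearly linear bound. The hard sources constructed here depend on the arithmetic of $n$, and they do not settle that case.

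## Appendix: Standard Facts

Facts A1 to A3 concern a self-concordant barrier $\phi$ with parameter $\nu\ge1$ on a compact convex set $Y$, and an interior point $\mathbf y$ (Nesterov, 2004, chapter 4).

**A1.** If $\delta=\|\Delta\|_{\mathbf y}<1$, then $\mathbf y+\Delta$ is interior, and

$$(1-\delta)^2\nabla^2\phi(\mathbf y)\preceq\nabla^2\phi(\mathbf y+\Delta)\preceq(1-\delta)^{-2}\nabla^2\phi(\mathbf y),$$

$$\|\nabla\phi(\mathbf y+\Delta)-\nabla\phi(\mathbf y)-\nabla^2\phi(\mathbf y)\Delta\|^*_{\mathbf y}\le\delta^2/(1-\delta).$$

**A2.** We have $\|\nabla\phi(\mathbf y)\|^*_{\mathbf y}\le\sqrt\nu$. If $\sigma>0$ and $\|\sigma\mathbf c+\nabla\phi(\mathbf y)\|^*_{\mathbf y}\le1/2$, then $\mathbf c^T(\mathbf y-\mathbf y')\le3\nu/\sigma$ for all $\mathbf y'\in Y$.

**A3.** If $g=\|\nabla\phi(\mathbf y)\|^*_{\mathbf y}$, a damped Newton step decreases $\phi$ by at least $g-\log(1+g)$.

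**A4.** Numbers $m_0,\dots,m_{2d-1}$ are the moments of a nonnegative measure on $[-1,1]$ if and only if $\mathbf G_0\pm\mathbf G_1\succeq0$ (Krein & Nudelman, 1977). Suppose both matrices are positive definite. Take the Cholesky factorization $\mathbf G_0=\mathbf L\mathbf L^T$ and put $\mathbf J=\mathbf L^{-1}\mathbf G_1\mathbf L^{-T}$. Then $\|\mathbf J\|<1$ and $m_l=m_0(\mathbf J^l)_{11}$ for $l<2d$ (Golub & Welsch, 1969).

In $d^{O(1)}\log(2/\delta)$ operations, Jacobi rotations give an orthogonal $\mathbf U$ such that $\mathbf U^T\mathbf J\mathbf U$ is within $\delta$ of its diagonal part. Place atoms at its diagonal entries, with weights $m_0U_{1a}^2$. These atoms lie in $[-1,1]$, have total mass $m_0$, and reproduce each moment to within $2d\delta m_0$.

**A5.** A bipartite multigraph with $m$ edges and maximum degree $r$ can be properly edge-colored with $r$ colors in $O(m\log r)$ time (Cole, Ost, & Schirra, 2001). Applied recursively, this factors any permutation of the $m=r^k$ words into $2k-1$ permutations that change only digits $1,\dots,k,\dots,1$, respectively (Beneš, 1965). The total cost is $O_k(m\log m)$.
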